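# Stable Outcomes of Reinforcement Learning with Any Number of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Bendor, Mookherjee and Ray (2001) study two reinforcement learners whose aspirations adjust slowly. They show that a pure stable outcome is individually rational and is either efficient or a protected Nash equilibrium, and they obtain a partial converse. Under their assumptions on learning, we give a necessary and sufficient condition for any number of players. In a generic finite game, a profile is a pure stable outcome if and only if, for each player, it lies in the pure-strategy α-core of the game among those whom her deviation can directly or indirectly unsettle, with everyone else held fixed. When payoffs have ties, we characterize the outcomes that are stable under every learning rule, and for two players those stable under any given rule. These results rest on a determination, from payoffs alone, of the long-run distributions that survive vanishing trembles, in every finite game and at every aspiration vector. With three players, a stable outcome need not be a steady state, and stable outcomes fail to exist on an open set of games. We also construct a generic 2×2 game and a learning rule for which aspirations fail to converge from an open set of initial values.

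## 1 Introduction

People often take part in interactions whose structure they do not know. A member of a team or a cartel may see little besides her own payoff. She can still keep an action that meets her aspirations and look for another when it does not. If everyone behaves in this way, and aspirations follow experience, which outcomes can last?

Bendor, Mookherjee and Ray (2001), henceforth BMR, address this question for two players and a broad class of learning rules. Their solution concept is the *pure stable outcome* (pso). They prove that a pso is individually rational, and is either efficient or a Nash equilibrium at which no unilateral deviation harms the opponent. The converse holds when the relevant inequalities are strict. They also prove that aspirations converge from an intermediate range of initial values.

BMR note that their sufficient conditions carry over to more players, and they leave three questions open. What conditions are necessary with many players? Do pso's then still correspond to steady states of the aspiration dynamic? And do aspirations converge from outside the intermediate range? This paper answers all three, with no additional assumption on reinforcement.

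The answer to the first question is as follows. When one player experiments, those she hurts begin to experiment too. They may hurt others, and the disturbance spreads until it fills a group whose actions cannot hurt any outsider. In a generic game, *a profile is a pso exactly when no such group contains a coalition that can guarantee all its members more, given that the players outside the group stay put* (Proposition 5). With two players the group is either one player or both, which accounts for the two alternatives found by BMR. With three, a pso can be both inefficient and non-Nash. Propositions 6 and 7 deal with payoff ties, and the latter removes the gap between BMR's necessary and sufficient conditions in all two-player games.

Steady states require more work. A pso is defined by its response to one tremble at a time. With many players there may be several outcomes that no single tremble can upset, and selection among them depends on rarer events. We determine, up to constant factors, the time spent near every long-run distribution as trembles vanish (Proposition 2). The exponents depend only on which payoffs meet which aspirations. This yields an exact test for pure steady states in generic games, and a negative answer to the second question.

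The third answer is negative as well. Aspirations can move forever in a generic two-player game under a suitably chosen rule (Proposition 4). On an open set of three-player games they do so under every rule and from every starting point, provided that robust distributions are selected with probabilities bounded away from zero (Proposition 8).

Section 2 analyzes play at fixed aspirations. Sections 3 and 4 recall the aspiration dynamic and the stability concepts. Section 5 treats convergence, Section 6 contains the characterization, and Section 7 concerns existence. Applications, related work and remaining questions occupy Sections 8–10. Proofs are in the Appendix.

## 2 Behavior at Fixed Aspirations

The players form a set $N=\{1,\dots,n\}$, with $n\ge2$. Player $i$ has a finite set $\mathcal A_i$ of at least two actions and receives $h_i(x)$ at the profile $x\in\mathcal C=\prod_i\mathcal A_i$. Write $h=(h_i)$. The game is *generic* if each $h_i$ is one-to-one.

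Play is divided into rounds, each with infinitely many dates. Aspirations $H=(H_i)$ are constant within a round. Player $i$ is *satisfied* at $x$ if $h_i(x)\ge H_i$. Her state is a probability vector $\alpha_i$, from which she draws her action independently of the others. The joint state is $\gamma=(\alpha_i)\in\Gamma=\prod_i\Delta(\mathcal A_i)$.

### 2.1 Reinforcement, Inertia and Trembles

The assumptions are those of BMR. A player with state $\alpha$ and aspiration $F$, who plays $a$ and earns $f$, moves to

$$\alpha'=\epsilon\delta_a+(1-\epsilon)R_i(\alpha,a,f,F).\tag{1}$$

Here $\epsilon\in(0,1)$ measures inertia and $\delta_a$ is the pure strategy $a$. The map $R_i$ is continuous and preserves total mixedness. It has three further properties.

**(PR)** If $f\ge F$, then $R_i$ does not lower the weight on $a$.

**(NR)** If $f<F$, then $R_i$ gives positive weight to every action other than $a$.

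**(SDD)** As a function of $\alpha$, $R_i$ is a contraction with modulus $\beta<1$.

At each date each player independently *trembles* with probability $\eta$. Her next state is then drawn from a density $e_i(\cdot|\alpha_i)$ on $\Delta(\mathcal A_i)$, continuous in $\alpha_i$. A *rule* is any specification of $\epsilon$, $(R_i)$ and $(e_i)$ with these properties.

Let $\mathcal P_\eta$ be the resulting kernel on $\Gamma$, and put $\mathcal P=\mathcal P_0$. An invariant distribution $\mu$ of $\mathcal P$ is a *long-run distribution* if $\mathcal P^t(\gamma,\cdot)\to\mu$ weakly for every $\gamma$ in its support. We say that $\mu'$ is *reached from $\mu$ by a single perturbation* if, from some state in the support of $\mu$, one tremble by one player followed by unperturbed play makes the empirical distribution of states converge to $\mu'$ with positive probability.

### 2.2 Long-Run Outcomes: No Trembles

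A *plan* $p$ assigns an action to each member of a coalition, which may be empty. We regard it as a set of player–action pairs. Profiles are the plans of the grand coalition, and a *completion* of $p$ is a profile containing $p$. Write $p-S$ for $p$ with the players in $S$ deleted.

Following BMR (Section 10), call $p$ *jointly satisfactory* (JS) if its members are satisfied at all its completions. The empty plan is JS, and so is the union of two compatible JS plans. Every plan $p$ therefore has a largest JS subplan $p^\circ$.

Let $\mathcal M(H)$ be the set of JS plans that are maximal under inclusion. For $p\in\mathcal M(H)$, let $\Gamma_p$ be the set of states in which each member of $p$ puts probability one on her assigned action. For JS plans $p$ and $q$, define the *resistance*

$$r(p,q)=\min\{|S|:(p-S)^\circ\subseteq q\}.\tag{2}$$

This is the number of players who must be dislodged from $p$ before it unravels to a part of $q$. Distinct maximal plans have resistance at least one. For $p,q\in\mathcal M(H)$, write $p\to q$ if $r(p,q)\le1$. A *closed class* is a minimal nonempty subset of $\mathcal M(H)$ that no arrow leaves.

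**PROPOSITION 1** *Take any game, rule and aspirations $H$. For each $p\in\mathcal M(H)$, the kernel $\mathcal P$ has exactly one invariant distribution $\mu_p$ on $\Gamma_p$. Moreover:*

*(i) The $\mu_p$ are precisely the long-run distributions. Every invariant distribution is a mixture of them, and from any state the empirical distribution converges almost surely to one of them.*

*(ii) The profiles played with positive probability under $\mu_p$ are the completions of $p$.*

*(iii) $\mu_q$ is reached from $\mu_p$ by a single perturbation if and only if $p\to q$.*

In the long run, then, some coalition settles on a plan that shelters its members, while the remaining players search indefinitely. Let $\Pi_p(H)$ denote the mean payoff vector under $\mu_p$. If $p$ is a profile, this is $h(p)$.

### 2.3 Long-Run Outcomes: Rare Trembles

The kernel $\mathcal P_\eta$ preserves continuous functions on a compact space, so it has an invariant distribution. Let $\mu_\eta$ be any such distribution. A long-run distribution is *robust* if it has positive weight in some weak limit point of $\mu_\eta$ as $\eta\to0$. The set of robust distributions is $\mathcal D(H)$.

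A *$p$-tree* is a spanning tree on $\mathcal M(H)$ with all edges directed toward $p$. Let $V(p)$ be the least total resistance of a $p$-tree. Let $V^*$ be the minimum of $V$, and $\mathcal M^*(H)$ the set of minimizers.

**PROPOSITION 2** *Take any game, rule and aspirations $H$. For each $p\in\mathcal M(H)$ and each sufficiently small neighborhood $U$ of $\Gamma_p$, the ratio*

$$\mu_\eta(U)\big/\eta^{V(p)-V^*}$$

*stays between two positive constants as $\eta\to0$. Every limit point of $\mu_\eta$ is a mixture of the $\mu_p$ with $p\in\mathcal M^*(H)$, and gives each of them positive weight. Hence*

$$\mathcal D(H)=\{\mu_p:p\in\mathcal M^*(H)\}.$$

*The set $\mathcal M^*(H)$ is a union of closed classes.*

Tree formulas are familiar for finite chains. The difficulty here is that a player who has once trembled stays totally mixed forever. She may deviate much later without trembling again, so counting recent trembles does not directly bound the probability of a transition.

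The proof gives each player a hidden mark that records whether she is *committed* to an action. The marks leave the law of play unchanged, and only a tremble or a disappointment can end a commitment. In terms of the marks, trembles can be counted exactly.

## 3 Aspirations Across Rounds

In round $T$ one member of $\mathcal D(H_T)$ is selected at random, each with positive probability. If its mean payoff is $\Pi_T$, then

$$H_{T+1}=\tau H_T+(1-\tau)\Pi_T,\qquad 0<\tau<1.\tag{3}$$

Two statements about sample paths use the following condition, which BMR do not impose. It plays no part in the characterization.

**(U)** Conditional on the past, each member of $\mathcal D(H_T)$ is selected with probability at least some fixed $\rho_0>0$.

## 4 Steady States and Stability

We use BMR's definitions. The vector $H$ is a *steady state* if every member of $\mathcal D(H)$ has mean payoff $H$. It is a *pure* steady state if, in addition, one of them is concentrated on a profile.

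A distribution $\mu$ with mean payoff $H$ is *stable* if, at aspirations $H$, it belongs to a minimal nonempty set of long-run distributions closed under single perturbations, and every member of that set has mean payoff $H$. A profile $c$ is a *pso* if the distribution concentrated on it is stable.

For a given rule, Propositions 1 and 2 translate these definitions as follows:

$$c\text{ is a pso}\iff c\text{ lies in a closed class of }\mathcal M(h(c))\text{ on which }\Pi_p=h(c);\tag{4}$$

$$H\text{ is a steady state}\iff\Pi_p(H)=H\text{ for all }p\in\mathcal M^*(H).\tag{5}$$

## 5 Convergence and Its Limits

Say that play *settles at* $v\in\mathbb R^n$ if, in all sufficiently late rounds, the selected distribution is concentrated on a profile with payoff $v$. In that case $H_T\to v$.

**PROPOSITION 3** *Assume (U). For any game and rule, the following are equivalent.*

*(i) Every member of $\mathcal M^*(v)$ is a profile with payoff $v$.*

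*(ii) From some initial aspirations, play settles at $v$ with positive probability.*

*(iii) For some $\delta>0$, play settles at $v$ almost surely from every $H_0\in\prod_i[v_i-\delta,v_i]$.*

For two players, BMR's Proposition 7 gives convergence when initial aspirations lie strictly above the pure maxmin payoffs and weakly below the payoffs of some action pair. Outside that range convergence can fail. Consider the generic game

| | $+1$ | $-1$ |
|---|---|---|
| $+1$ | $(3,-1)$ | $(-1,5)$ |
| $-1$ | $(-7,3)$ | $(5,-7)$ |

**PROPOSITION 4** *In this game there are a rule and a nonempty open set of initial aspirations such that, for every $\tau\in(0,1)$ and every $T$,*

$$\|H_{T+1}-H_T\|_\infty\ge0.03\,(1-\tau).$$

Under the rule we use, a disappointed player restarts from a mixed strategy that depends on her aspiration. We choose this dependence so that aspirations are pushed away from the origin and around it.

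## 6 Characterization of Stable Outcomes

Fix a profile $c$. A coalition $J$ is *harmless* if no deviation from $c$ by members of $J$ lowers the payoff of anyone outside $J$. The grand coalition is harmless, and intersections of harmless coalitions are harmless. So there is a smallest harmless coalition $J_i(c)$ containing $i$. To find it, start with $\{i\}$ and keep adding anyone whom the current group can hurt.

Say that $c$ is *blocked within $J$* if some coalition $K\subseteq J$ has a plan $y\not\subseteq c$ with the following property. When $K$ follows $y$ and the players outside $J$ follow $c$, every $k\in K$ gets at least $h_k(c)$, whatever the players in $J\setminus K$ do. In a generic game these inequalities are automatically strict. Being unblocked within $J$ then means belonging to the pure-strategy α-core (Aumann (1961)) of the game among $J$, with the others fixed at $c$.

Finally, call $c$ *regular* if no nonempty plan other than $c$ pays each of its members exactly her payoff at $c$ at every completion. In a generic game every profile is regular.

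**PROPOSITION 5** *Let $c$ be a regular profile of an $n$-player game, and take any rule.*

*(a) The profile $c$ is a pso if and only if, for every player $i$, it is unblocked within $J_i(c)$.*

*(b) The vector $h(c)$ is a pure steady state if and only if $\mathcal M^*(h(c))=\{c\}$.*

*(c) If $c$ is unblocked within $N$, then $h(c)$ is a pure steady state. If $h(c)$ is a pure steady state, then $c$ is a pso. All three properties are equivalent when $J_i(c)=N$ for some $i$.*

*The "if" statements in (a) and (b) hold without regularity.*

A tremble by $i$ can set all of $J_i(c)$ searching, but nobody else. The search ends when players lock into plans that shelter them. It must lead back to $c$ exactly when there is no other such plan to find.

BMR call $c$ *protected* when every $J_i(c)$ is a singleton. In a generic two-player game, part (a) says that $c$ is a pso if and only if it is individually rational and efficient, or is a protected Nash equilibrium. This adds something even for generic games. In the game of Section 5, the pair $(+1,+1)$ is a pso. It is not Nash and gives player 2 exactly her maxmin payoff, so BMR's sufficient conditions do not cover it.

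With three players the two alternatives are no longer exhaustive. Let each player choose which of the others to help, where each act of help costs the giver 1 and yields the recipient 2. At $c$, players 1 and 2 help each other and no other help is given, so $h(c)=(1,1,0)$. Then $J_1=J_2=\{1,2\}$ and $J_3=\{3\}$. With player 3 fixed, neither 1 nor 2 can secure a positive payoff alone, and only $c$ gives them a total of at least 2. Player 3 loses by deviating. So $c$ is a pso, although it is not Nash and universal help would pay $(2,2,2)$.

We turn to ties. By (4) and (5), the rule matters only if a distribution with random play happens to pay exactly $h(c)$ on average. No such coincidence holds for all rules.

**PROPOSITION 6** *Let $c$ be any profile of any game.*

*(a) The profile $c$ is a pso under every rule if and only if it lies in a closed class of $\mathcal M(h(c))$ consisting of profiles with payoff $h(c)$.*

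*(b) The vector $h(c)$ is a pure steady state under every rule if and only if $\mathcal M^*(h(c))$ consists of profiles with payoff $h(c)$.*

*If $n=2$ or $c$ is regular, both equivalences also hold for each single rule.*

There are at most $|\mathcal C|^2$ plans and $|\mathcal C|$ coalitions, and cheapest trees can be found by the algorithm of Edmonds (1967). These conditions can therefore be checked in time polynomial in the size of the payoff table.

For two players the condition for a pso has a closed form. Call an action *safe* if it guarantees its user at least her payoff at $c$. Let $\mathcal B$ be the set of pairs of safe actions.

**PROPOSITION 7** *Take any two-player game and any rule.*

*(a) Suppose that $\mathcal B\neq\emptyset$ and that no pair $x$ with $h(x)\ge h(c)$ contains exactly one safe action. Then $c$ is a pso if and only if $c\in\mathcal B$ and $h$ is constant on $\mathcal B$.*

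*(b) In all other cases, $c$ is a pso if and only if it is Pareto efficient among action pairs and no safe action holds the opponent strictly below her payoff at $c$ whatever she does.*

## 7 Existence

BMR's Proposition 12 provides a pso in every generic two-player game. This does not extend to three players.

Place the players on a circle, with indices taken modulo 3. Each chooses $b$ (bold) or $m$ (modest). A bold player $i$ earns 3 if $i+1$ is modest, and $-1$ otherwise. A modest player $i$ earns 2 if $i-1$ is bold, and 0 otherwise. The cyclic structure is borrowed from the roommates example of Gale and Shapley (1962).

**PROPOSITION 8** *Take any game whose payoffs are within $0.01$ of these, and any rule. There is no stable distribution, pure or mixed, and no steady state. Under (U), for every $\tau$ and every $H_0$, aspirations almost surely fail to converge.*

Near any feasible aspirations, some pair of neighbors can guarantee themselves substantially more, and one tremble lets them discover this.

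## 8 Applications

### 8.1 Public Goods

Each player decides whether to contribute. If $m$ players do so, everyone receives $m$ and each contributor pays $k$, where $1<k<n$ and $k$ is not an integer. Every profile is regular, because outsiders affect all payoffs and the payoff vector determines the profile.

*The pso's are exactly the profiles with $m=0$ or $m>\max\{k,n-k\}$.* When $m=0$, each $J_i$ is a singleton and deviations are unprofitable. When $m\ge1$, a contributor has $J_i=N$. If $m<k$, she blocks alone by withdrawing. If $m<n-k$, the grand coalition blocks with full contribution.

Suppose instead that $m>\max\{k,n-k\}$. All payoffs are positive, so a nonempty JS plan includes a contributor. No current free rider can be one, since she would earn at most $n-k<m$. A current contributor needs at least $m$ contributions within the plan. The plan thus has exactly the current contributors and is contained in the current profile, which is therefore unblocked.

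Stable cooperation can thus coexist with free riding, as long as there are more than $k$ contributors and fewer than $k$ free riders.

### 8.2 Conventions That Need a Quorum

Each player chooses 0 or 1. Action $a$ pays 2 if at least $k_a$ players choose it, and 0 otherwise. The one exception is the profile $c=(0,\dots,0)$, which pays everyone 1. Assume $2\le k_0,k_1\le n-1$ and $k_0+k_1>n$. Then $c$ is regular. It is a protected strict Nash equilibrium, and so a pso.

At aspirations $h(c)$, a nonempty plan is JS exactly when all its members use one action $a$ and they number at least $k_a$. The maximal plans are $c$ and $d=(1,\dots,1)$, and

$$V(c)=r(d,c)=n-k_1+1,\qquad V(d)=r(c,d)=n-k_0+1.$$

Hence *$h(c)$ is a steady state if and only if $k_0<k_1$.*

With $n=3$ and $k_0=k_1=2$, we obtain a pso whose payoff is not a steady state. This settles the question in BMR's footnote 27. With $n=4$, $k_0=2$ and $k_1=3$, the payoff of $c$ is a steady state. In both cases neither convention can be upset by one tremble, so the single-perturbation relation cannot distinguish them. Small changes in payoffs preserve all comparisons with $h(c)$, so both conclusions hold on open sets of games.

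## 9 Related Literature

The model, the stability concepts and the notion of joint satisfaction are due to BMR. Their Lemma 4 is the two-player antecedent of the absorption argument used here. Their two sufficient conditions for many players correspond to the extreme cases of Proposition 5, in which the groups $J_i(c)$ are all singletons or all equal to $N$.

Karandikar, Mookherjee, Ray and Vega-Redondo (1998) reduce the small-tremble limit to a chain that applies one tremble and then runs the unperturbed process. BMR use this reduction. So do Chasparis, Arapostathis and Shamma (2013) and Chasparis (2019, 2025), for other learning schemes with many players. It identifies the limit when the one-tremble chain has a unique invariant distribution. Section 8.2 shows that uniqueness fails in the present model, and Proposition 2 does not need it.

Macy and Flache (2002), Cho and Matsui (2005), and Izquierdo, Izquierdo and Gotts (2008) study aspiration-based learning in 2×2 games. Marden, Young and Pao (2014) design a particular finite-state rule that selects efficient profiles in interdependent games. Agastya (1997) and Nax and Pradelski (2015) connect adaptive demands with the core in bargaining and assignment problems.

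Several of our tools are borrowed. Resistance trees come from Freidlin and Wentzell (1984), Kandori, Mailath and Rob (1993) and Young (1993), and Newton (2015) studies their use on general state spaces. The hidden marks are an instance of the intertwining of Markov chains in Rogers and Pitman (1981). The ergodic arguments follow Norman (1972) and Breiman (1960). Maximal JS plans resemble the minimal trap spaces that describe attractors of Boolean networks in Paulevé, Kolčák, Chatain and Haar (2020).

## 10 Extensions and Concluding Remarks

In this model the learning rule has no influence on which plans survive rare trembles. In generic games, pure stable outcomes and pure steady states are therefore ordinal properties of the payoff table. They depend on how far a disturbance spreads, and on what the disturbed players can secure for themselves.

The rule does affect the payoffs earned while players search, and through them the path of aspirations. The rule in Proposition 4 was built for the purpose. We do not know whether natural restrictions on the response to disappointment restore global convergence in generic two-player games. We have also kept BMR's deterministic payoffs and infinitely long rounds, and our results do not cover relaxations of either.

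## Appendix: Proofs

Fix a rule and aspirations $H$, and write $\mathcal M=\mathcal M(H)$. Constants may depend on the game, the rule and $H$, but not on $\eta$ or the initial state. We take $0^0=1$.

Resistance obeys the triangle inequality on JS plans:

$$r(p,q)\le r(p,o)+r(o,q).\tag{6}$$

Indeed, suppose $(p-S)^\circ\subseteq o$ and $(o-S')^\circ\subseteq q$. Then $(p-(S\cup S'))^\circ$ is a JS subplan of $o-S'$, so it is contained in $q$.

**The marked process.** Put $\lambda=2/\epsilon$. For a state $\alpha$ of player $i$, define a distribution on $\mathcal A_i\cup\{*\}$ by

$$\Lambda(a|\alpha)=\alpha(a)^\lambda,\qquad\Lambda(*|\alpha)=1-\sum_a\alpha(a)^\lambda.$$

A player with mark $a$ is *committed* to $a$, and one with mark $*$ is *uncommitted*. A player is *reset* at a date if she trembles or is dissatisfied at that date.

Suppose a player uses an action of weight $z$ and is not reset. By (1), (PR) and the weighted arithmetic–geometric mean inequality, its new weight satisfies $z'\ge\epsilon+(1-\epsilon)z\ge z^{1-\epsilon}$. Hence $(z')^\lambda\ge z^{\lambda-2}\ge z^{\lambda-1}$. Moreover,

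$$\inf_{0\le z<1}\frac{(\epsilon+(1-\epsilon)z)^\lambda-z^{\lambda-1}}{1-z^{\lambda-1}}>0,\tag{7}$$

because the ratio is continuous and positive on $[0,1)$ and tends to $1/(\lambda-1)$ as $z\to1$.

One date of the marked process has three steps, with independent draws across players.

1. A committed player plays her mark. An uncommitted player plays $a$ with probability $(\alpha(a)-\alpha(a)^\lambda)/\Lambda(*|\alpha)$.
2. Trembles occur and states are updated as in the model.
3. A reset player draws a new mark from $\Lambda(\cdot|\alpha')$. A committed player who is not reset keeps her mark. An uncommitted player who played $a$ and is not reset draws from
$$\frac{\Lambda(\cdot|\alpha')-\theta\delta_a}{1-\theta},\qquad\theta=\alpha(a)^{\lambda-1}.$$

The last expression is a probability distribution because $(z')^\lambda\ge z^{\lambda-1}$. We consider only marks of positive $\Lambda$-probability. The three steps preserve this property, and it makes both denominators positive.

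The commitments at date $t$ form a plan $s_t$. Put $Z_t=s_t^\circ$.

**LEMMA 1** *(i) Suppose that, given $\gamma_0$, the initial marks are drawn independently from $\Lambda$. Then states, actions and trembles have the law of the original model. Given their history up to $\gamma_t$, the marks at $t$ are independent with laws $\Lambda(\cdot|\alpha_{i,t})$.*

*(ii) If $S$ is the set of players who tremble at dates $t,\dots,t'-1$, then $Z_{t'}\supseteq(Z_t-S)^\circ$.*

**Proof.** (i) Suppose the assertion about marks holds at $t$. By step 1, the actions are then independent with laws $\alpha_i$. Given the profile $x$ that is played, the marks remain independent. Player $i$'s mark is $x_i$ with probability $\theta_i=\alpha_i(x_i)^{\lambda-1}$, and $*$ otherwise. Step 2 does not refer to the marks, so observing it leaves this conditional law unchanged.

After step 3 a reset player has mark law $\Lambda(\cdot|\alpha_i')$. Any other player has mark law $\theta_i\delta_{x_i}+(\Lambda(\cdot|\alpha_i')-\theta_i\delta_{x_i})$, which is the same. Independence is preserved, and induction completes the proof.

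(ii) As long as all members of $(Z_t-S)^\circ$ are committed to that plan, they play it and are satisfied. None of them trembles, so they all stay committed. ■

**LEMMA 2** *Let $L=2n+3$. There are $\kappa_1,\kappa_2>0$ such that, for $0\le\eta\le1/2$ and every marked state with $Z_0=p$:*

*(i) $\Pr(Z_L=q)\le\kappa_2\eta^{r(p,q)}$ for every JS plan $q$;*

*(ii) $\Pr(Z_L\in\mathcal M)\ge\kappa_1$;*

*(iii) $\Pr(Z_L=q)\ge\kappa_1\eta^{r(p,q)}$ if $p,q\in\mathcal M$.*

**Proof.** By Lemma 1(ii), the event $Z_L=q$ requires at least $r=r(p,q)$ different players to tremble. This has probability at most $\binom nr(L\eta)^r$, which proves (i).

For the lower bounds, choose $\delta_0>0$ such that, with conditional probability at least $1/2$, a reset player's new state gives every action weight at least $\delta_0$. For a dissatisfied player who does not tremble, this is possible by (NR), inertia, continuity and compactness. For a tremble, the probability that all weights are at least $\delta$ is lower semicontinuous in the old state, by Fatou's lemma. It increases to one as $\delta\downarrow0$, so compactness applies again.

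Next choose $\delta_{t+1}\in(0,\delta_t]$ such that (1) maps states with all weights at least $\delta_t$ to states with all weights at least $\delta_{t+1}$. This uses continuity and the preservation of total mixedness. Call a player *free* at $t$ if she is uncommitted and all her weights are at least $\delta_t$.

Condition on who trembles at each date. For $t<L$, each of the following has probability bounded away from zero, independently across players.

- A free player plays a prescribed action $a$. The probability is at least $\alpha(a)(1-\alpha(a))\ge\delta_t^2$.
- Given the profile played, a free or reset player is free at $t+1$. Here we use $\Lambda(*|\alpha')\ge1-\max_a\alpha'(a)$.
- Given the profile played, a player who does not tremble is committed at $t+1$ to the action she has just used. If she is dissatisfied, the probability is at least $\epsilon^\lambda$. If she is satisfied and uncommitted, use (7). Otherwise the probability is one.

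Say that the process is in *position $s$* if the commitments form the plan $s$ and all other players are free. Each of the following four moves then has conditional probability bounded away from zero. Only the third involves trembles.

*Entry.* In one date, everyone commits to the action she plays. This gives a position $x$ with $x\supseteq Z_0$.

*Pruning.* In $n$ dates, position $s$ becomes position $s^\circ$. To see this, suppose $s$ is not JS, and let the free players choose a completion that dissatisfies some member. Let the dissatisfied members become free and the free players stay free. The new position $s'$ satisfies $s^\circ\subseteq s'\subsetneq s$, so $(s')^\circ=s^\circ$. After at most $n$ such steps the position is $s^\circ$. It is then maintained by keeping the free players free.

*Trembling.* From a JS position $s$, if exactly the players in $S$ tremble, the next position is $s-S$.

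*Landing.* From a JS position $s\subseteq q\in\mathcal M$, the members of $q$ play $q$ and commit to it. By maximality $Z=q$, and this persists while nobody trembles.

Entry, pruning and landing prove (ii). For (iii), entry and pruning lead to a JS position containing $p$, which is $p$ itself by maximality. Let a set $S$ attaining (2) tremble, prune to $(p-S)^\circ$, and land on $q$. This takes $2n+3$ dates. The required pattern of trembles has probability at least $2^{-nL}\eta^{|S|}$. ■

**Proof of Proposition 1.** Let $\eta=0$. Each $\Gamma_p$ is compact, and is invariant by (PR). The sets $\Gamma_p$ are disjoint, because distinct maximal plans are incompatible.

By Lemmas 1(ii) and 2(ii), $Z_t$ is nondecreasing and almost surely reaches some $Z_\infty\in\mathcal M$. From then on its members repeat their actions and are satisfied. The distance from $\gamma_t$ to $\Gamma_{Z_\infty}$ therefore tends to zero. Hence every invariant distribution is carried by $\bigcup_p\Gamma_p$.

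Fix $p\in\mathcal M$ and a completion $x$. From any $\gamma\in\Gamma_p$ we have $Z_0=p$. Entry and pruning show that, with positive probability, all nonmembers are totally mixed at date $n+1$. After that, any finite run of $x$ has positive probability. In particular, (ii) holds for every invariant distribution on $\Gamma_p$.

Let $T_y$ be the update map after the profile $y$. By (SDD) it is a contraction, and

$$\mathcal Pf(\gamma)=\sum_y\Big(\prod_i\alpha_i(y_i)\Big)f(T_y\gamma).$$

For Lipschitz $f$ this gives $\operatorname{Lip}(\mathcal Pf)\le\beta\operatorname{Lip}(f)+C\|f\|_\infty$, so the functions $\mathcal P^tf$ are equicontinuous. On $\Gamma_p$, their maxima decrease to some $f^+$ and their minima increase to some $f^-$.

Let $g$ be a uniform subsequential limit on $\Gamma_p$. Then $\max\mathcal P^jg=f^+$ for every $j\ge0$. At a maximizer $\gamma$ of $\mathcal P^jg$, the function $g$ must equal $f^+$ throughout the finite support of $\mathcal P^j(\gamma,\cdot)$. For $j>n$, that support meets $T_x^{\,j-n-1}(\Gamma_p)$. These sets shrink to the fixed point $\gamma^x$ of $T_x$, so $g(\gamma^x)=f^+$. The same argument gives $g(\gamma^x)=f^-$.

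Thus $\mathcal P^tf$ converges uniformly on $\Gamma_p$ to a constant. There is consequently a unique invariant distribution $\mu_p$ on $\Gamma_p$, and $\mathcal P^t(\gamma,\cdot)\to\mu_p$ for every $\gamma\in\Gamma_p$. Every invariant distribution is a mixture of the $\mu_p$, and only the $\mu_p$ themselves are long-run distributions.

For continuous $f$, the time averages of the bounded martingale differences $f(\gamma_{t+1})-\mathcal Pf(\gamma_t)$ tend to zero almost surely. Using a countable dense family of such $f$, we find that almost surely every limit point of the empirical distribution is invariant. Each is carried by $\Gamma_{Z_\infty}$, and so equals $\mu_{Z_\infty}$. This proves (i).

For (iii), perturb player $i$ at a state in $\Gamma_p$, and then draw marks. The commitments contain $p-i$, so $Z_\infty\supseteq(p-i)^\circ$.

Conversely, suppose $(p-i)^\circ\subseteq q\in\mathcal M$. By invariance and the pruning argument above, the support of $\mu_p$ contains a state at which all nonmembers are totally mixed. Perturb $i$ there. Almost surely she is totally mixed too. With positive probability the marks then give position $p-i$, after decreasing $\delta_0$ if necessary. Pruning and landing give $Z_\infty=q$ with positive probability. ■

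**Proof of Proposition 2.** Draw $\gamma_0$ from $\mu_\eta$ and the marks from $\Lambda$. By Lemma 1(i), $Z_0$ and $Z_L$ have the same law $\pi_\eta$, given by

$$\pi_\eta(p)=\int g_p\,d\mu_\eta,$$

where $g_p(\gamma)$ is the probability that marks drawn at $\gamma$ give $Z=p$. The function $g_p$ is continuous. For $p\in\mathcal M$, it equals one on $\Gamma_p$ and zero on every other $\Gamma_q$.

Put $Q(p,q)=\Pr(Z_L=q\mid Z_0=p)$ for JS plans $p,q$. If $\pi_\eta(p)=0$, define the row using any marked state with $Z_0=p$. Then $\pi_\eta Q=\pi_\eta$, and $Q$ satisfies the bounds of Lemma 2. We do not need $(Z_t)$ to be Markov.

Eliminate the nonmaximal plans one at a time. On removing $o$, replace $Q$ by

$$Q'(p,q)=Q(p,q)+\frac{Q(p,o)\,Q(o,q)}{1-Q(o,o)}.$$

This is a stochastic matrix on the remaining plans, and it leaves the restriction of $\pi_\eta$ invariant. No entry decreases, so bounds (ii) and (iii) of Lemma 2 persist. By (ii), the denominator is at least $\kappa_1$. By (6), bound (i) then persists with a larger constant.

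We end with an irreducible matrix on $\mathcal M$ whose entries lie within constant factors of $\eta^{r(p,q)}$. The Markov chain tree theorem (Freidlin and Wentzell (1984), Chapter 6, Lemma 3.1) states that the invariant weight of $p$ is proportional to the sum, over $p$-trees, of the product of the entries along the edges. Also $\pi_\eta(\mathcal M)\ge\kappa_1$, by Lemma 2(ii). Therefore

$$\pi_\eta(p)\asymp\eta^{V(p)-V^*},\qquad p\in\mathcal M.\tag{8}$$

Let $U$ be a neighborhood of $\Gamma_p$ on which $g_p\ge1/2$. Then $\mu_\eta(U)\le2\pi_\eta(p)$. If $Z_0=p$ and nobody trembles for $t$ dates, each member's weight on her assigned action is at least $1-(1-\epsilon)^t$. For a suitable fixed $t$, this forces $\gamma_t\in U$. Stationarity gives $\mu_\eta(U)\ge(1-\eta)^{nt}\pi_\eta(p)$, and the first assertion follows from (8).

Since $\|\mathcal P_\eta f-\mathcal Pf\|_\infty\le2n\eta\|f\|_\infty$, every limit point of $\mu_\eta$ is invariant for $\mathcal P$. By Proposition 1 it has the form $\sum_pw_p\mu_p$. Integrating $g_p$ shows that $w_p=\lim\pi_\eta(p)$ along the subsequence. By (8), $w_p>0$ exactly when $p\in\mathcal M^*(H)$.

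Finally, take $p\in\mathcal M^*(H)$, a cheapest $p$-tree, and a simple path $p=p_0\to\dots\to p_k$. Delete the tree edges leaving $p_1,\dots,p_k$ and insert the edges of the path. The result is a $p_k$-tree. Each deleted edge costs at least one, and each inserted edge costs one. So $p_k\in\mathcal M^*(H)$, and each deleted edge costs exactly one. Thus the tree edge leaving any other plan accessible from $p$ is itself an arrow, and following these edges leads back to $p$. Hence $p$ lies in a closed class contained in $\mathcal M^*(H)$. ■

**Proof of Proposition 3.** Choose $\delta>0$ smaller than every positive number of the form $v_i-h_i(x)$. On the box in (iii), $h_i(x)\ge H_i$ holds exactly when $h_i(x)\ge v_i$. Hence $\mathcal M^*(H)=\mathcal M^*(v)$ throughout the box.

Under (i), every round that starts in the box pays $v$, and aspirations stay in the box. This gives (iii), which implies (ii).

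If play settles at $v$, then $H_T\to v$. Also $H_T\le v$ in late rounds, since the selected profiles are JS. So $H_T$ is eventually in the box. By (U) and the conditional Borel–Cantelli lemma, almost surely on this event every member of $\mathcal M^*(v)$ is selected infinitely often. Thus (ii) implies (i). ■

Propositions 4 and 6 use a particular family of rules. Fix $\zeta>0$ and continuous maps $\sigma_i$ from $\mathbb R$ to the totally mixed strategies of $i$. With inertia $\epsilon$ and uniform trembles, put

$$R_i(\alpha,a,f,F)=(1-d)\big[(1-\epsilon)\alpha+\epsilon\delta_a\big]+d\,\sigma_i(F),\qquad d=\min\{1,(F-f)^+/\zeta\}.\tag{9}$$

All the assumptions of Section 2.1 hold, with $\beta=1-\epsilon$.

**LEMMA 3** *Let $E$ be a compact set of aspirations such that, for each $i$ and $x$, either $h_i(x)\ge H_i$ throughout $E$, or $h_i(x)\le H_i-\zeta$ throughout $E$. Let $p$ be a maximal JS plan for these aspirations. Let $\gamma^H\in\Gamma_p$ give each nonmember $i$ the state $\sigma_i(H_i)$. Under (9), as $\epsilon\to0$, $\Pi_p(H)$ converges to the expected payoff at $\gamma^H$, uniformly on $E$.*

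**Proof.** Formulas (1) and (9) also define a kernel on $\Gamma_p$ at $\epsilon=0$. Under it a satisfied player keeps her state, and a dissatisfied player jumps to $\sigma_i(H_i)$.

Let $J$ be the set of nonmembers not yet at $\sigma_i(H_i)$. If $J\ne\emptyset$, choose a plan $y$ for $J$ from the supports of their states. By maximality $p\cup y$ is not JS, so some completion dissatisfies a member of $J$. This completion has positive probability, because the other nonmembers are totally mixed. The state is constant until a member of $J$ jumps, so such a jump almost surely occurs. The process is therefore absorbed at $\gamma^H$, and the point mass there is its only invariant distribution.

For continuous $f$, the function $\mathcal Pf(\gamma)$ is jointly continuous in $(\epsilon,H,\gamma)$. If $\epsilon_k\to0$ and $H^k\to H$ in $E$, every limit point of the corresponding distributions $\mu_p$ is thus invariant for the limiting kernel. It must be the point mass at $\gamma^H$. Compactness of $E$ and continuity of $H\mapsto\gamma^H$ give uniform convergence. ■

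**Proof of Proposition 4.** For $x,y\in\{\pm1\}$, the payoffs are

$$h(x,y)=(x-2y,\ 2x+y)+4xy\,(1,-1).$$

On $E=[-1/2,1/2]^2$ only the empty plan is JS. So (3) is deterministic there, with payoff $\Pi(H)=\Pi_\emptyset(H)$.

Put $\delta=0.005$ and $\phi(z)=\max\{-1,\min\{1,z/\delta\}\}$. Use (9) with $\zeta=1/2$, and let $\sigma_i(z)$ have mean $\phi(z)/20$. Write $H=(F,G)$, $\phi_1=\phi(F)$ and $\phi_2=\phi(G)$. At $\gamma^H$ the product term contributes at most $0.01$ in absolute value to each payoff. By Lemma 3 we can therefore fix $\epsilon$ so small that, throughout $E$,

$$\Big\|\Pi(H)-\tfrac1{20}(\phi_1-2\phi_2,\ 2\phi_1+\phi_2)\Big\|_\infty\le0.015.\tag{10}$$

In particular $\Pi(H)\in E$, so aspirations never leave $E$.

Define the convex function $W(H)=\int_0^F\phi+\int_0^G\phi$. It satisfies $\nabla W\cdot H\le W+\delta$. Suppose $W(H)\ge\delta$. Then $\max\{|F|,|G|\}\ge\delta$, so $\phi_1^2+\phi_2^2\ge1$. By (10), $\nabla W\cdot\Pi\ge0.05-0.03=0.02$. For the next aspiration vector $H'$, convexity gives

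$$W(H')\ge W(H)+(1-\tau)\nabla W\cdot(\Pi-H)\ge\tau W(H)+0.015(1-\tau)\ge\delta.$$

Thus $E'=\{H\in E:W(H)\ge\delta\}$ is invariant, and it has nonempty interior.

It remains to show that $\|\Pi(H)-H\|_\infty\ge0.03$ on $E'$. The approximating map in (10) commutes with quarter turns, so it suffices to treat $F\ge\delta$. The second coordinate of $\Pi$ is then at least $0.035$, which settles the case $G<\delta$. If $G\ge\delta$, the first coordinate of $\Pi$ is at most $-0.035$, while $F>0$. ■

**Proof of Proposition 5.** Put $H=h(c)$. Then $c\in\mathcal M$, and the empty plan is not maximal. The plan $c-J$ is JS exactly when $J$ is harmless. Hence

$$(c-i)^\circ=c-J_i(c).$$

For a harmless $J$, a plan $y$ of a subcoalition blocks within $J$ exactly when $y\cup(c-J)$ is JS and is not contained in $c$. Any such plan extends to a maximal plan other than $c$. Conversely, a maximal plan other than $c$ is not contained in $c$. So $c$ is unblocked within every $J_i(c)$ exactly when $\{c\}$ is a closed class. It is unblocked within $N$ exactly when $\mathcal M=\{c\}$. The "if" statements in (a) and (b) now follow from (4) and (5).

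Suppose $c$ is regular, and take $q\in\mathcal M\setminus\{c\}$. Each member $i$ of $q$ earns at least $H_i$ at every completion. By regularity, some member earns strictly more at some completion. Proposition 1(ii) gives $\Pi_q\ne H$. The "only if" statements follow from (4) and (5).

For (c), $\mathcal M=\{c\}$ implies $\mathcal M^*=\{c\}$. By Proposition 2, the latter implies that $\{c\}$ is a closed class. If some $J_i(c)=N$, part (a) completes the cycle of implications. ■

**Proof of Proposition 6.** Put $H=h(c)$. Sufficiency follows from (4) and (5). For necessity it is enough to show that, if $p\in\mathcal M$ is not a profile, then $\Pi_p\ne H$ under some rule.

When the members follow $p$, the expected payoff vector is continuous in the nonmembers' mixed strategies. If it equalled $H$ at all totally mixed strategies, every completion would pay $H$. Every completion would then be JS, contrary to maximality. Choose constant, totally mixed $\sigma_i$ for which it differs from $H$. Lemma 3, with $E=\{H\}$ and $\zeta$ small, supplies the required rule.

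If $c$ is regular, the preceding proof gives $\Pi_p\ne H$ under every rule. If $n=2$, then $p$ has exactly one member. By maximality the other player is dissatisfied at every completion, so again $\Pi_p\ne H$ under every rule. ■

**Proof of Proposition 7.** At $H=h(c)$ there are two kinds of maximal plan. The first consists of the pairs $x$ with $h(x)\ge H$. The second consists of the safe actions that leave the opponent always dissatisfied.

If $p\in\mathcal M\setminus\mathcal B$, then $(p-i)^\circ=\emptyset$ for some $i$, so $p$ has an arrow to every maximal plan. If $p\in\mathcal B$, its arrows lead exactly to the JS pairs in its row or column. In particular, all members of $\mathcal B$ communicate.

In case (a), $\mathcal B$ is therefore the only closed class. In case (b), either $\mathcal B$ is empty or an arrow leaves it, and $\mathcal M$ is a single closed class. Now apply Proposition 6. ■

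**Proof of Proposition 8.** We show that, for every $H$, every closed class $\mathcal K$ contains a plan $p$ with $\|\Pi_p-H\|_\infty>0.01$. Suppose not, and fix $q\in\mathcal K$. We use the following observation twice:

(†) If a JS plan $y$ is compatible with $q-i$, then some member of $\mathcal K$ contains $y$.

Indeed, $y\cup(q-i)^\circ$ is JS, and $q$ has an arrow to each of its maximal extensions.

First, $H_i>-1/2$ for all $i$. Otherwise the action $m$ alone is JS for $i$. By (†), some member of $\mathcal K$ pays her at least $-0.01$, which is too far from $H_i$.

Next, $H$ is within $0.02$ of the vector $v$ of expected payoffs that the distribution of play under $\mu_q$ yields in the unperturbed table. In that table total payoffs never exceed 5. After rotating indices, we may assume $v_2\le5/3$.

If $v_1\le11/4$, put $i=1$. Otherwise let $w$ be the probability that player 1 is bold and player 2 is modest. Then $3w+2(1-w)\ge v_1>11/4$, so $w>3/4$. Player 3 earns at most 0 on that event, so $v_3<3/4$. In this case put $i=2$. Either way,

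$$H_i\le2.77,\qquad H_{i+1}\le1.69.$$

The plan $y$ in which $i$ is bold and $i+1$ is modest is therefore JS. Every extension of $y$ pays $i+1$ at least $1.99$, so none belongs to $\mathcal K$.

On the other hand, $q$ cannot assign $b$ to $i+1$. If it did, then since $H_{i+1}>-1/2$, joint satisfaction would require her to earn at least $2.99$ at every completion, which is too far from $H_{i+1}$. So $y$ is compatible with $q-i$, contradicting (†).

By Proposition 1, no distribution is stable. By Proposition 2, at every $H$ some robust distribution has a payoff more than $0.01$ away from $H$, so there is no steady state. Under (U), such a distribution is almost surely selected infinitely often. Each such selection moves aspirations by more than $0.01(1-\tau)$. ■

## References

M. Agastya, "Adaptive Play in Multiplayer Bargaining Situations," *Review of Economic Studies* **64**, 1997, 411–426.

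R. Aumann, "The Core of a Cooperative Game without Side Payments," *Transactions of the American Mathematical Society* **98**, 1961, 539–552.

J. Bendor, D. Mookherjee and D. Ray, "Reinforcement Learning in Repeated Interaction Games," *Advances in Theoretical Economics* **1**(1), 2001, Article 3.

L. Breiman, "The Strong Law of Large Numbers for a Class of Markov Chains," *Annals of Mathematical Statistics* **31**, 1960, 801–803.

G. Chasparis, "Stochastic Stability of Perturbed Learning Automata in Positive-Utility Games," *IEEE Transactions on Automatic Control* **64**, 2019; arXiv:1709.05859.

G. Chasparis, "Aspiration-based Perturbed Learning Automata in Games with Noisy Utility Measurements. Part A: Stochastic Stability in Non-Zero-Sum Games," arXiv:2511.11602, 2025.

G. Chasparis, A. Arapostathis and J. Shamma, "Aspiration Learning in Coordination Games," *SIAM Journal on Control and Optimization* **51**, 2013, 465–490.

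I.-K. Cho and A. Matsui, "Learning Aspiration in Repeated Games," *Journal of Economic Theory* **124**, 2005, 171–201.

J. Edmonds, "Optimum Branchings," *Journal of Research of the National Bureau of Standards* **71B**, 1967, 233–240.

M. Freidlin and A. Wentzell, *Random Perturbations of Dynamical Systems*, New York: Springer, 1984.

D. Gale and L. Shapley, "College Admissions and the Stability of Marriage," *American Mathematical Monthly* **69**, 1962, 9–15.

S. Izquierdo, L. Izquierdo and N. Gotts, "Reinforcement Learning Dynamics in Social Dilemmas," *Journal of Artificial Societies and Social Simulation* **11**(2), 2008, Article 1.

M. Kandori, G. Mailath and R. Rob, "Learning, Mutation, and Long Run Equilibria in Games," *Econometrica* **61**, 1993, 29–56.

R. Karandikar, D. Mookherjee, D. Ray and F. Vega-Redondo, "Evolving Aspirations and Cooperation," *Journal of Economic Theory* **80**, 1998, 292–331.

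M. Macy and A. Flache, "Learning Dynamics in Social Dilemmas," *Proceedings of the National Academy of Sciences* **99**, 2002, 7229–7236.

J. Marden, H. P. Young and L. Pao, "Achieving Pareto Optimality through Distributed Learning," *SIAM Journal on Control and Optimization* **52**, 2014, 2753–2770.

H. Nax and B. Pradelski, "Evolutionary Dynamics and Equitable Core Selection in Assignment Games," *International Journal of Game Theory* **44**, 2015, 903–932.

J. Newton, "Stochastic Stability on General State Spaces," *Journal of Mathematical Economics* **58**, 2015, 46–60.

M. F. Norman, *Markov Processes and Learning Models*, New York: Academic Press, 1972.

L. Paulevé, J. Kolčák, T. Chatain and S. Haar, "Reconciling Qualitative, Abstract, and Scalable Modeling of Biological Networks," *Nature Communications* **11**, 2020, Article 4256.

L. C. G. Rogers and J. Pitman, "Markov Functions," *Annals of Probability* **9**, 1981, 573–582.

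H. P. Young, "The Evolution of Conventions," *Econometrica* **61**, 1993, 57–84.
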